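# On Local Convergence of Projected Gradient Descent for a Quadratic over the Unit Sphere: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Vu, Raich and Fu states that projected gradient descent for a quadratic over the unit sphere converges locally uniformly to a point, for some step size, exactly when that point is a strict local minimum. It also gives the linear rate. We prove this theorem from a telescoping sum and the inequality $2\sin(\theta/2)\le\tan\theta$, without expanding the projection or invoking a stability theorem. The rate is obtained with explicit constants over the whole original range of step sizes. As in the original proof, the equivalence and the rate exclude the borderline case in which the Lagrange multiplier equals the smallest tangential eigenvalue. We show that this exclusion is necessary, and that the equivalence holds without it when local uniform convergence is replaced by asymptotic stability.

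***Index Terms—*** projected gradient descent, unit-norm constraint, trust-region subproblem, local convergence

## 1. INTRODUCTION

This paper concerns projected gradient descent (PGD) with a fixed step size for the problem

$$\min_{x\in\mathbb R^n}\ q(x)=\tfrac12x^TAx-b^Tx\qquad\text{subject to }\|x\|=1,\tag{1}$$

where $n\ge2$, $b\in\mathbb R^n$, and $A$ is symmetric and possibly indefinite. Norms are Euclidean for vectors and spectral for matrices. Problem (1) is the boundary case of the trust-region subproblem [1].

In [2, Theorem 1], Vu, Raich and Fu characterized the points to which PGD converges locally uniformly, and found the rate. Their proof expands the projection, discards the remainder by a stability theorem for nonlinear difference equations [3], and then symmetrizes and diagonalizes the linear recursion. The converse is argued on the linearized recursion, and the link with local minimality comes from a separate lemma. Later, Vu and Raich [4] obtained the rate and an explicit region of convergence for least-squares objectives, from a remainder bound for the projection and their analysis of a scalar quadratic recursion [5]. Another route to the rate is to compute a Jacobian and cite Ostrowski's theorem [6, Theorem 10.1.3], as Solari [7] does for a related iteration. This leaves the nonlinear analysis to the cited theorem, and it supplies neither the converse nor the invariant Euclidean ball that [2] asks for.

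Our main tool comes from a different subject. Symmetric networks with parallel updates have a monotone energy that depends on two consecutive states. The idea goes back to the work of Goles and Olivos [8] on threshold networks; see also Pelant, Poljak and Turzík [9] and Marcus and Westervelt [10]. Litman [11] uses a related two-point function for unconstrained gradient descent.

In this paper, we observe that such an energy proves the converse for all step sizes at once, with no local analysis of the iteration. For convergence and its rate, we bound the error by the tangent of an angle, which the projection does not change. The resulting proof consists of Lemmas 1–3 and the appendix, and relies on none of the results cited above. Section 5, which the proof does not need, treats the borderline case that [2, footnote 3] leaves open.

## 2. SOLUTION PROPERTIES

Let $\mathcal S^{n-1}$ be the unit sphere. A point $x_*\in\mathcal S^{n-1}$ is *stationary* if $Ax_*-b=\gamma x_*$ for some multiplier $\gamma$. Every local minimum is stationary by Lagrange's rule. Given a stationary point, put $P=I-x_*x_*^T$, and let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $PAP$ on the tangent space $x_*^\perp$.

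For $x\in\mathcal S^{n-1}$ and $\delta=x-x_*$, expanding $\|x_*+\delta\|^2=1$ gives

$$x_*^T\delta=-\tfrac12\|\delta\|^2,\tag{2}$$

and hence the standard identity

$$q(x)-q(x_*)=\gamma x_*^T\delta+\tfrac12\delta^TA\delta=\tfrac12\delta^T(A-\gamma I)\delta.\tag{3}$$

**Lemma 1.** *If $x_*$ is a local minimum of (1), then $\gamma\le\lambda_{n-1}$.*

*Proof.* Take a unit vector $v\perp x_*$ with $v^TAv=\lambda_{n-1}$, and let $x=x_*\cos\theta+v\sin\theta$. Divide (3) by $\|\delta\|^2$ and let $\theta\downarrow0$. Since $\delta/\|\delta\|\to v$, we get $\lambda_{n-1}-\gamma\ge0$. □

**Example 1.** Equality can hold at a strict minimum. For $A=\operatorname{diag}(1,0)$ and $b=(1,0)$, we have $q(x)=\frac12(x_1-1)^2-\frac12$. The unique global minimum is $x_*=(1,0)$, where $\gamma=\lambda_1=0$. Flat minima of this kind are known [12, Example 3] and are classified in [13].

## 3. THE PROJECTED GRADIENT ALGORITHM

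For a step size $\alpha>0$, put $M=I-\alpha A$ and write the gradient step as $z(x)=Mx+\alpha b$. From $x^{(0)}\in\mathbb R^n$, PGD generates

$$x^{(t+1)}=f_\alpha(x^{(t)}),\qquad f_\alpha(x)=\frac{z(x)}{\|z(x)\|}.\tag{4}$$

Following [2], we set $f_\alpha(x)=e$ when $z(x)=0$, where $e$ is a fixed unit vector not collinear with $Ae-b$. We use this convention only through its consequence $z(e)\ne0$.

A large step may increase $q$. Nevertheless, a nonconstant convergent trajectory on the sphere always ends lower than it began.

**Lemma 2** (Descent in the limit)**.** *Let $\alpha>0$ be arbitrary. If $x^{(0)}\in\mathcal S^{n-1}$ and $x^{(t)}\to\bar x\ne x^{(0)}$, then $q(\bar x)<q(x^{(0)})$.*

*Proof.* The function

$$E(x,y)=x^TMy+\alpha b^T(x+y)=z(x)^Ty+\alpha b^Tx$$

is symmetric, and $E(x,x)=1-2\alpha q(x)$ on the sphere. Set $x^{(-1)}=x^{(0)}$ and $r_t=\|z(x^{(t)})\|$, so that $z(x^{(t)})=r_tx^{(t+1)}$. As all iterates are unit vectors,

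$$\begin{aligned}E(x^{(t)},x^{(t+1)})-E(x^{(t-1)},x^{(t)})&=r_t\,(x^{(t+1)})^T(x^{(t+1)}-x^{(t-1)})\\&=\tfrac12r_t\|x^{(t+1)}-x^{(t-1)}\|^2.\end{aligned}$$

Summing over $t\ge0$ gives

$$q(x^{(0)})-q(\bar x)=\frac1{4\alpha}\sum_{t\ge0}r_t\|x^{(t+1)}-x^{(t-1)}\|^2.\tag{5}$$

Neither $x^{(1)}$ nor $x^{(2)}$ equals $x^{(0)}$, because a convergent periodic sequence is constant. Also, if $r_0=0$ then $r_1=\|z(e)\|>0$. So one of the first two terms of the sum is positive. □

## 4. CONVERGENCE ANALYSIS

Fix a stationary point $x_*$. Whenever $\alpha\gamma<1$, put

$$B=\frac{M}{1-\alpha\gamma},\qquad m=\max\{1,\|B\|\}.$$

**Lemma 3** (Chord and tangent)**.** *Let $\alpha\gamma<1$. For every $\delta\in\mathbb R^n$ with $m\|\delta\|<1$,*

$$\|f_\alpha(x_*+\delta)-x_*\|\le\frac{\|PB\delta\|}{1-m\|\delta\|}.\tag{6}$$

*Proof.* By stationarity, $z(x_*+\delta)=(1-\alpha\gamma)(x_*+B\delta)$. The vector $x_*+B\delta$ has component at least $1-m\|\delta\|>0$ along $x_*$, and its orthogonal component is $PB\delta$. Its angle $\theta$ with $x_*$ is therefore less than $\pi/2$, and $\tan\theta$ is at most the right side of (6). The left side equals $2\sin(\theta/2)\le\theta\le\tan\theta$. □

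**Definition 1** ([2, Definition 2])**.** *PGD with step size $\alpha$ converges **locally uniformly** to $x_*$ if, for some $\epsilon>0$, every trajectory that starts in the ball $\{x:\|x-x_*\|\le\epsilon\}$ stays in that ball and tends to $x_*$.*

**Theorem 1.** *For a stationary point $x_*$ of (1), consider the following statements:*

*(a) $\gamma<\lambda_{n-1}$;*

*(b) PGD converges locally uniformly to $x_*$ for some $\alpha>0$;*

*(c) $x_*$ is a strict local minimum of (1).*

*Then (a) ⇒ (b) ⇒ (c), and all three are equivalent if $\gamma\ne\lambda_{n-1}$.*

*Moreover, suppose that (a) holds and that $\alpha>0$ satisfies $\alpha(\lambda_1+\gamma)<2$. Then $\alpha\gamma<1$,*

$$\rho_\alpha=\max_{1\le i\le n-1}\frac{|1-\alpha\lambda_i|}{1-\alpha\gamma}<1,$$

*and for every $x^{(0)}\in\mathbb R^n$ with $\|x^{(0)}-x_*\|\le(1-\rho_\alpha)/(12m^2)$,*

$$\|x^{(t)}-x_*\|\le2m\,\|x^{(0)}-x_*\|\Big(\rho_\alpha+\frac2t\Big)^t,\qquad t\ge1.\tag{7}$$

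The appendix contains the proof. Inequality (7) is the bound $K\|x^{(0)}-x_*\|(\rho_\alpha+o(1))^t$ of [2], with $K=2m$ and $o(1)=2/t$. The initial point need not lie on the sphere. Assuming stationarity loses nothing, since the proof of (b) ⇒ (c) does not use it and (c) implies it.

**Remark 1.** The statement in [2] treats (a) and (c) as the same condition, and the restriction $\gamma\ne\lambda_{n-1}$ appears in a footnote to its proof. We have moved it into the statement because, without it, (b) is equivalent to neither (a) nor (c).

## 5. THE BORDERLINE CASE

The following two examples have $\gamma=\lambda_{n-1}$ and justify Remark 1.

**Example 2** ((b) does not imply (a))**.** In Example 1, take $\alpha=1$, so that $z(x)=(1,x_2)$. Comparing chord and tangent gives $\|f_\alpha(x)-x_*\|\le|x_2|\le\|x-x_*\|$. By induction,

$$x_2^{(t)}=\frac{x_2^{(0)}}{\sqrt{1+t\,(x_2^{(0)})^2}}\to0.$$

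Thus (b) holds, with sublinear convergence, while (a) fails.

**Example 3** ((c) does not imply (b))**.** Let

$$H=\begin{bmatrix}3&4&0\\4&6&0\\0&0&0\end{bmatrix},\qquad A=H-18I,\qquad x_*=(1,0,0),\qquad b=Hx_*.$$

Here $\gamma=\lambda_2=-18$. With $\delta=x-x_*$, identity (3) reads $q(x)-q(x_*)=\frac12\delta^TH\delta$. The leading $2\times2$ block of $H$ is positive definite, so $x_*$ is the unique global minimum. For any $\alpha>0$ we have $z(x)=(1+18\alpha)x-\alpha H\delta$, and no radius $\epsilon$ satisfies Definition 1:

(i) If $\epsilon\le\sqrt2$, put $h=\epsilon^2/2$ and $x=(1-h,\,h,\,\sqrt{2h(1-h)})$. This is a unit vector at distance $\epsilon$ from $x_*$, and $H\delta=(h,2h,0)$. For $z=z(x)$, substitution gives $z_1=x_1\,x^Tz-\alpha h^3<x_1\|z\|$. So $f_\alpha(x)$ has a smaller first coordinate than $x$ and lies outside the ball.

(ii) If $\epsilon>\sqrt2$, the ball contains the quarter circle from $x_*$ to $(0,1,0)$. The function $\delta^TH\delta$ equals $0$ and $1$ at its ends and $44/25$ at $(3/5,4/5,0)$, so it attains its maximum over the arc at an interior point $\bar x$. There $H(\bar x-x_*)=\mu\bar x$, with $\mu\le2\|H\|\le2\operatorname{tr}H=18$. Hence $z(\bar x)$ is a positive multiple of $\bar x$, and the trajectory from $\bar x$ never moves.

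The obstruction in Example 3 is the demand for an invariant ball. Call $x_*$ *asymptotically stable* if, for each neighborhood $V$ of $x_*$, all trajectories that start close enough to $x_*$ stay in $V$ and tend to $x_*$. With this notion no exception is needed.

**Proposition 1.** *A point $x_*\in\mathcal S^{n-1}$ is a strict local minimum of (1) if and only if it is asymptotically stable for some $\alpha>0$.*

*Proof.* Lemma 2 gives the "if" part. For the other part we use the classical capture argument [14]. Take $\alpha(\|A\|+\|b\|)<1$. Then $M$ is positive definite and $x^Tz(x)>0$ on the sphere. So $f_\alpha$ is continuous near the sphere, and its fixed points are exactly the stationary points. If $x\in\mathcal S^{n-1}$ and $y=f_\alpha(x)\ne x$, then

$$2\alpha\big(q(x)-q(y)\big)=(y-x)^TM(y-x)+\|z(x)\|\,\|y-x\|^2>0.$$

There are finitely many multipliers. Indeed, each is an eigenvalue of $A$ or a zero of the rational function $\gamma\mapsto\|(A-\gamma I)^{-1}b\|^2-1$, which tends to $-1$ at infinity. Applying (3) in both directions shows that stationary points with the same multiplier have the same value. Thus $q$ has finitely many stationary values.

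It follows that, for every small $\epsilon>0$, each point other than $x_*$ in the cap $C_\epsilon=\{x\in\mathcal S^{n-1}:\|x-x_*\|\le\epsilon\}$ has value above $q(x_*)$ and is not stationary. Choose $\eta\in(0,\epsilon)$ with $f_\alpha(C_\eta)\subset C_\epsilon$, and let $c=\inf_{C_\epsilon\setminus C_\eta}q$. By compactness, $c>q(x_*)$. The set $U=\{x\in C_\eta:q(x)<c\}$ is mapped into itself, and every point of $\mathbb R^n$ close enough to $x_*$ enters it in one step. Along a trajectory in $U$ the values of $q$ converge, so each accumulation point $x$ satisfies $q(f_\alpha(x))=q(x)$. Such a point is fixed, and therefore equals $x_*$. □

## 6. CONCLUSION AND FUTURE WORKS

We proved the theorem of Vu, Raich and Fu from the identity (5) and the estimate (6). The equivalence requires $\gamma\ne\lambda_{n-1}$, and Proposition 1 gives a version free of this restriction. We have not addressed the conjecture in [2] that suitably large steps force convergence to a global minimum. Since the energy in Lemma 2 is monotone for every step size, it may be useful for that question.

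## 7. APPENDIX

We prove Theorem 1.

**[(a) ⇒ (b)]** Choose $\alpha>0$ so small that $\alpha\gamma<1$ and $\alpha\|A\|^2<2(\lambda_{n-1}-\gamma)$. For every unit vector $v\perp x_*$,

$$\|Mv\|^2\le1-2\alpha\lambda_{n-1}+\alpha^2\|A\|^2<1-2\alpha\gamma\le(1-\alpha\gamma)^2.$$

Hence $\|PB\|=\|BP\|<1$. Take $\epsilon>0$ with $m\epsilon<1-\|PB\|$. By (6), on the ball of radius $\epsilon$ each step multiplies the distance to $x_*$ by at most $\|PB\|/(1-m\epsilon)<1$.

**[(b) ⇒ (c)]** By Lemma 2, $q(x_*)<q(x)$ for every $x\in\mathcal S^{n-1}$ with $0<\|x-x_*\|\le\epsilon$.

**[(c) ⇒ (a) when $\gamma\ne\lambda_{n-1}$]** This is Lemma 1.

**[Rate]** The inequalities $\gamma<\lambda_i$ and $\alpha(\lambda_i+\gamma)<2$ together say that $|1-\alpha\lambda_i|<1-\alpha\gamma$. So $\alpha\gamma<1$ and $\rho:=\rho_\alpha<1$. Since $PBP$ is symmetric, $\|PBP\|=\rho$.

If $x=x_*+\delta$ lies on the sphere, then $\delta=P\delta-\frac12\|\delta\|^2x_*$ by (2). Thus $\|PB\delta\|\le\rho\|\delta\|+\frac m2\|\delta\|^2$. If also $m\|\delta\|\le\frac12$, then (6) gives

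$$\|f_\alpha(x)-x_*\|\le\frac{\rho+\frac m2\|\delta\|}{1-m\|\delta\|}\,\|\delta\|\le(\rho+3m\|\delta\|)\,\|\delta\|.\tag{8}$$

Write $d_t=\|x^{(t)}-x_*\|$ and $\sigma=(1+\rho)/2$. By (6) and the assumption on $d_0$, we have $d_1\le2md_0$, and so $3md_1\le1-\sigma$. The iterates with $t\ge1$ lie on the sphere, and $\rho+(1-\sigma)=\sigma$. Induction using (8) therefore gives $3md_t\le(1-\sigma)\sigma^{t-1}$ for $t\ge1$. Consequently,

$$d_t\le2md_0\prod_{k=1}^{t-1}(\rho+3md_k),\qquad\sum_{k\ge1}3md_k\le1.$$

Append a factor $1$ to the product. Its $t$ factors then sum to at most $t\rho+2$, and the arithmetic–geometric mean inequality yields (7). □
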